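\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\lk}{\ell^{(k)}}
\newcommand{\Lk}{\Lambda^{(k)}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Decoding Loss in Copula Hidden Markov Models\\ with Arbitrary Transition Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

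\begin{document}
\maketitle

\begin{abstract}
We determine the expected zero-one loss of local decoding, up to a polylogarithmic factor and an explicit end effect, in every finite-state hidden Markov model (HMM) with linearly independent state-dependent densities. The bounds hold state by state and are uniform over all transition matrices. With $K$ states, the loss is governed by the hardest test between two paths that differ for at most $2K(K-1)$ steps. Both this length and the power of the logarithm are of optimal order in $K$. A second theorem removes the logarithm when the switching probabilities are comparable, however small they are. We obtain the exact decay exponent of the loss as Frank or Gauss copulas become singular, and close a gap in the known bounds for slowly switching Gaussian chains.
\end{abstract}

\section{Introduction}

Many time series are recorded in order to recover a sequence of regimes that cannot be seen directly. In a hidden Markov model (HMM), the rule that minimizes the expected fraction of wrong labels is \emph{local decoding}, which reports at each time the state of highest posterior probability \citep{cappe}. The rule is easy to compute. Its loss is much harder to evaluate, because each decision depends on the whole sample.

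\citet{zcl} studied this loss for multivariate observations whose margins are joined by state-dependent copulas. For $K$ states and $T$ observations in $\R^d$, their Theorem 2.1 expresses it through probabilities that involve all $T$ observations and sums over $K^{T-1}$ paths. For a finite mixture the expression reduces to $d$-dimensional integrals. Their Propositions 2.1 and 2.2 then show, for $d=2$, that a state which is most probable whatever its neighbours is detected perfectly in the limit as its copula approaches a Fr\'echet--Hoeffding bound. Outside the mixture case, these results do not give the size of the loss.

The closest general result is due to \citet{gkn}. When all transition probabilities are bounded below, they prove that the loss is comparable to
\begin{equation}\label{eq:Delta}
\Delta=\int_{\R^d}\Big(\sum_k h_k-\max_k h_k\Big),
\end{equation}
where $h_1,\dots,h_K$ are the state-dependent densities. The comparison degenerates as the smallest transition probability tends to zero. For fixed densities and rare switching, \citet{shue} show that the loss is at most of the order of the switching probability. \citet{kn} let the switching probability and the signal vary together, and obtain nearly matching bounds for the symmetric two-state Gaussian model. \citet{lember} proves that the long-run loss exists under conditions that allow some forbidden transitions. We know of no earlier description of its size that is uniform over transition matrices.

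We make three contributions. First, Theorem~\ref{thm:main} gives such a description for linearly independent densities. It covers forbidden transitions, rare states, several time scales, and periodic or reducible chains. Proposition~\ref{prop:sharp} shows that its logarithmic factor cannot be avoided. Second, Theorem~\ref{thm:window} approximates the loss by a finite-window formula, with an error proportional to the switching probability. For chains with comparable switching probabilities, this identifies the exact order of the loss and, as $\Delta\to0$, its leading term. Third, we apply these theorems to find the decay exponent in copula models and to sharpen an upper bound of \citet{kn}.

Several ingredients are borrowed. Error events, and lower bounds obtained by revealing side information, come from the analysis of trellis decoders by \citet{forneya,forneyb}. Our separation constant is the value of observation of \citet{evendar}, from which \citet{gmr} derived exponential forgetting of the filter without mixing assumptions. Couplings of posterior paths are used by \citet{dmr} and \citet{travers}. We also use path switching \citep{km}, loop erasure \citep{lawler}, and the reverse Cauchy--Schwarz inequality for forms with one positive eigenvalue \citep[see][]{bh}. The main new step is to erase loops from a \emph{pair} of posterior paths. This replaces a union bound over exponentially many long error events by one over polynomially many placements of short events.

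Section~\ref{sec:model} sets up the model and defines error events. The two general theorems are stated in Section~\ref{sec:theory} and applied in Section~\ref{sec:apps}. Section~\ref{sec:disc} discusses their limits, and the proofs are in the Appendix.

\section{Decoding a Copula-Based HMM}\label{sec:model}

\subsection{The General Model}

Let $X=(X_1,\dots,X_T)$ be a Markov chain on $\{1,\dots,K\}$, $K\ge2$, with initial distribution $\pi$ and transition matrix $\Gamma=[\gamma_{ij}]$. Write $\nu_{t,k}=\P(X_t=k)$, and call the chain stationary if $\pi\Gamma=\pi$. Given $X$, the observations $Y=(Y_1,\dots,Y_T)$ are independent, and $Y_t$ has law $H_{X_t}$ with density $h_{X_t}$ on $\R^d$. In the copula model,
\[
h_k(y)=c_k\big(F_{k,1}(y_1),\dots,F_{k,d}(y_d)\big)\prod_{i=1}^d f_{k,i}(y_i),
\]
but we use no particular form until Section~\ref{sec:apps}. All parameters are known. Intervals of times are sets of integers.

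Local decoding chooses $\hat X_t$ to maximize $\P(X_t=k\mid Y)$, with ties broken by any fixed rule. Its loss is $\ell_{01}=T^{-1}\sum_t\P(\hat X_t\ne X_t)$. The part of the loss that involves state $k$ is
\[
\lk=\frac1T\sum_{t=1}^T\lk_t,\qquad
\lk_t=\P(X_t=k,\ \hat X_t\ne k)+\P(X_t\ne k,\ \hat X_t=k).
\]
It counts both missed visits and false detections, and $\ell_{01}=\frac12\sum_k\lk$.

We measure the separation of the densities by
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\int\Big|\sum_k z_kh_k\Big| : \sum_k z_k=0,\ \sum_k|z_k|=1\Big\},
\qquad \rho=\sqrt{1-\kappa^2}.
\end{equation}
These numbers do not depend on the chain. The coefficients of any linear relation between probability densities sum to zero, so $\kappa>0$ exactly when the densities are linearly independent. For $K=2$, $\kappa=1-\Delta$ is the total variation distance.

\subsection{Error Events: an Illustration}\label{sub:ill}

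Consider three states with allowed transitions $1\to2$, $2\to1$, $2\to3$ and $3\to1$. Two paths that separate cannot meet again until they have differed three times, as
\[
(2,1,2,3,1)\qquad\text{and}\qquad(2,3,1,2,1)
\]
do. Confusing these paths involves three observations, whereas $\Delta$ describes only one. Section~\ref{sub:cop} gives copulas for which $\Delta$ is at least of order $n^{-1}$ while this chain has loss $n^{-3+o(1)}$. We therefore compare paths instead of states.

\begin{definition}
Let $I=[a,b]\subseteq[1,T]$ and $\bar I=[a-1,b+1]\cap[1,T]$. An \emph{error event} on $I$ is a pair $(x,x')$ of state sequences indexed by $\bar I$ that differ at every time in $I$ and agree on $\bar I\setminus I$. Its \emph{length} is $|I|$ and its \emph{overlap} is
\[
\Omega(x,x')=\int_{\R^{d|I|}}\min\Big\{\P(X_{\bar I}=x)\prod_{s\in I}h_{x_s}(y_s),\
\P(X_{\bar I}=x')\prod_{s\in I}h_{x'_s}(y_s)\Big\}\,dy_I.
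\]
\end{definition}

Put $N=2K(K-1)$. Let $\Lk_t$ be the largest overlap among error events with $|I|\le N$, $t\in I$ and $x_t=k$, and let
\[
\Lk=\frac1T\sum_{t=1}^T\Lk_t .
\]
Every overlap is at most $1/2$. If the chain is stationary and $T>2N$, then $\Lk_t$ takes a single value $\Lk_*$ for $N<t\le T-N$. This value is a maximum of finitely many integrals that do not involve $T$, and
\begin{equation}\label{eq:star}
(1-2N/T)\,\Lk_*\le\Lk\le\Lk_*+2N/T.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

\subsection{Analysis of Short Error Events}

\begin{theorem}\label{thm:main}
Suppose that $\kappa>0$. For every $\pi$, $\Gamma$, $T$ and $k$,
\begin{equation}\label{eq:main}
\Lk\ \le\ \lk\ \le\ 3K^3\left(2+\frac{2\log\Lk}{\log\rho}\right)^{N}\Lk+Kr_T,
\end{equation}
where $r_T=2/(\kappa^2T)$. If the chain is stationary, one may take $r_T=\rho^T$ instead. The first term on the right is read as zero if $\Lk=0$, and the ratio of logarithms as zero if $\rho=0$.
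\end{theorem}

The expression in parentheses is at most $2+4\kappa^{-2}\log(1/\Lk)$. Consider any sequence of models with $K$ fixed, $\kappa$ bounded away from zero and $T\to\infty$. Then $\lk\to0$ if and only if $\Lk\to0$. If this happens and $r_T=O(\Lk)$, then
\[
\frac{\log\lk}{\log\Lk}\longrightarrow1 .
\]
The transition matrix, the margins, the copulas and the dimension may all change along the sequence. If $\rho$ is also bounded by a fixed positive power of $\Lk$, the two sides of \eqref{eq:main} agree up to a constant.

In general the logarithm is needed, and $N$ is of the right order in both of its roles.

\begin{proposition}\label{prop:sharp}
Let $K=4r+3$ with $r\ge1$, and let $L=(K-3)(K+1)/8$. There are fixed linearly independent densities, a state $k$, a constant $c>0$, and a sequence of irreducible stationary chains and sample sizes along which $\rho^T\le\Lk\to0$ and
\[
\lk\ge c\,\Lk\,\log^{L+1}(1/\Lk).
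\]
Moreover, the upper bound in \eqref{eq:main} fails if $\Lk$ is defined using only events of length less than $L$.
\end{proposition}

\begin{remark}
Some end effect is necessary: if $\Gamma$ is the identity and $T>N$, then $\Lk=0$ although the loss can be positive. A separation assumption is also necessary, as an example in the spirit of \citet{kaijser} shows. Let $X_t=(U_{t-1},U_t)$ for independent fair bits $U_t$, and let $Y_t$ reveal only whether $U_{t-1}=U_t$. Every event of positive overlap then has $I=[1,T]$. Hence $\Lk=0$ for $T>N$, while $\ell_{01}=1/2$ for all $T$.
\end{remark}

\subsection{Analysis of a Finite Window}

For $m\ge0$, let $\ell_t^{[m]}$ be the smallest probability of misclassifying $X_t$ when $Y$, $X_{t-m}$ and $X_{t+m}$ are revealed. Indices outside $[1,T]$ are ignored. Put $\ell^{[m]}=T^{-1}\sum_t\ell_t^{[m]}$, so that $\ell^{[0]}=0$. For $m\ge1$ and $m<t\le T-m$, the Markov property gives
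\begin{equation}\label{eq:oracle}
\ell_t^{[m]}=\sum_{i,l}\nu_{t-m,i}\int_{\R^{d(2m-1)}}\Big(\sum_k q_{ikl}-\max_k q_{ikl}\Big),
\end{equation}
where, with $P_s=\diag(h_1(y_s),\dots,h_K(y_s))$,
\[
q_{ikl}=[\Gamma P_{1-m}\Gamma\cdots P_{-1}\Gamma]_{ik}\;h_k(y_0)\;[\Gamma P_1\Gamma\cdots P_{m-1}\Gamma]_{kl}.
\]
For $m=1$ this is $q_{ikl}=\gamma_{ik}h_k(y_0)\gamma_{kl}$. In a finite mixture, \eqref{eq:oracle} is the loss itself, as computed by \citet{zcl}. The next theorem bounds its error in any HMM with $\kappa>0$.

\begin{theorem}\label{thm:window}
Suppose that $\kappa>0$, and let $\sigma=\max_j(1-\gamma_{jj})$. For every $\pi$, $\Gamma$, $T$ and $m\ge0$,
\[
0\le\ell_{01}-\ell^{[m]}\le2\rho^{m+1}\min\Big\{1,\ \frac{16K\sigma+4/T}{\kappa^2}\Big\}.
\]
Moreover, $\rho^2\le4\Delta$.
\end{theorem}

Because of the factor $\sigma$, the relative error stays controlled as switching becomes rare.

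\begin{corollary}\label{cor:comp}
Let $A\ge1$ and $\delta>0$. Suppose that the chain is stationary, that $\gamma_{jk}\ge\delta$ and $\gamma_{jj}\ge1/A$ for all $j\ne k$, and that $\sigma\le A\delta$, $\kappa\ge1/A$ and $T\ge\max\{3,1/\delta\}$. There are $c,C>0$, depending only on $A$ and $K$, such that for all $m\ge1$,
\[
c\,\delta\Delta\le\ell^{[m]}\le\ell_{01}\le\big(1+C(4\Delta)^{(m-1)/2}\big)\,\ell^{[m]}.
\]
\end{corollary}

Thus the $d$-dimensional formula $\ell^{[1]}$ gives the exact order of the loss, and $\ell_{01}/\ell^{[2]}\to1$ as $\Delta\downarrow0$. Both statements are uniform in $\delta$. Even for a fixed positive $\Gamma$, the second refines the comparison $\ell_{01}\asymp\Delta$ of \citet{gkn} to an asymptotic equality.

\section{Applications}\label{sec:apps}

\subsection{Frank and Gauss Copulas}\label{sub:cop}

Consider stationary models indexed by $n\to\infty$ in which all states have the same margins, so that only the copulas distinguish them. Assume that
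\[
\pi_i\asymp n^{-g_i},\qquad\gamma_{ij}\asymp n^{-g_{ij}},
\]
with exponents in $[0,\infty]$, where $\infty$ stands for a zero entry. We treat two families.
\begin{itemize}
\item[(F)] Here $d=2$, and state $k$ has the Frank copula with parameter $b_kn^{a_k}$. The pairs $(a_k,b_k)$ are distinct, with $a_k\ge0$ and $b_k\ne0$. Put $D_{jk}=\max\{a_k-a_j,0\}$ if $b_jb_k>0$, and $D_{jk}=a_k$ otherwise.
\item[(G)] Here $d\ge2$, and state $k$ has the Gauss copula with correlation matrix $(1-n^{-2})R_k+n^{-2}I_d$. The $R_k$ are distinct, possibly singular, correlation matrices with ranges $V_k$. Put $D_{jk}=\dim V_j-\dim(V_j\cap V_k)$.
\end{itemize}
For state sequences $x,x'$ indexed by $0,\dots,L+1$, set
\[
G(x,x')=g_{x_0}+\sum_{i=1}^{L+1}g_{x_{i-1}x_i}+\sum_{i=1}^LD_{x_ix'_i},
\qquad
E_k=\min_{x,x'}\max\{G(x,x'),G(x',x)\}.
\]
The minimum is over $1\le L\le N$ and pairs that agree at $0$ and $L+1$, differ at each of $1,\dots,L$, and have $x_i=k$ for some $1\le i\le L$.

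\begin{theorem}\label{thm:cop}
In either family, suppose that $E_k<\infty$. There are $c,C>0$ such that, for all large $n$ and all $T\ge\max\{4N,n^{E_k}\}$,
\[
c\,n^{-E_k}\le\lk\le n^{-E_k}(\log n)^C.
\]
\end{theorem}

For example, take two Frank copulas with parameters $n$ and $-n$, so that $D_{12}=D_{21}=1$. If $\gamma_{12}=\gamma_{21}=n^{-g}/2$, the exponent is $1+g$, attained by $(1,1,2)$ and $(1,2,2)$. The case $g=0$ is the mixture used as an illustration by \citet{zcl}. If instead $\gamma_{22}=0$ and $\gamma_{11}=n^{-g}/2$, the exponent is $\min\{1+2g,\,2+g\}$. The dominant pair changes at $g=1$, from $(1,1,1),(1,2,1)$ to $(1,1,2,1),(1,2,1,1)$.

For a fixed chain as in Section~\ref{sub:ill}, take family (G) with $d=3$ and $R_k=v_kv_k^\top$ for three pairwise non-parallel vectors $v_k\in\{-1,1\}^3$. Then $D_{jk}=1$ for $j\ne k$, and the exponent is $3$.

\subsection{Slowly Switching Gaussian Chains}

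\begin{corollary}\label{cor:gauss}
Let $K=2$, $H_1=\mathcal N(\mu,I_d)$, $H_2=\mathcal N(-\mu,I_d)$, $\pi=(\frac12,\frac12)$, $T\ge3$ and $\gamma_{12}=\gamma_{21}=\delta\in[1/T,1/2]$. Then, with universal constants,
\[
\ell_{01}\asymp\delta\,\Phi(-\|\mu\|)\quad\text{if }\|\mu\|\ge1,
\qquad
\ell_{01}\lesssim\delta/\|\mu\|^2\quad\text{if }0<\|\mu\|\le1.
\]
\end{corollary}

The lower bound and the weak-signal rate are already in \citet[Theorems 4.6--4.8]{kn}. In the range $1<\|\mu\|^2<2\log(1/\delta)$, the upper bound in their Theorem 4.8 is $\delta\|\mu\|\Phi(-\|\mu\|)$. Corollary~\ref{cor:gauss} removes the extra factor $\|\mu\|$. Their clustering risk allows the labels to be permuted and is at most $\ell_{01}$, so the improvement applies to it as well.

\section{Discussion}\label{sec:disc}

For linearly independent densities, the exponent of the decoding loss is the exponent of a test between two short paths. The transition matrix decides which paths compete and how they are weighted, and the copulas and margins decide how well they can be told apart.

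The constants in Theorem~\ref{thm:main} are large, so Theorem~\ref{thm:window} is better suited to numerical work. For $K=4r+3$, the best power of the logarithm lies between $(K-3)(K+1)/8+1$ and $2K(K-1)$, and we have not determined it. We have also left aside linearly dependent densities, where short events need not suffice, and the additional loss caused by estimating the parameters.

\appendix
\section{Appendix}

\subsection{Two Posterior Paths}

Let $X'$ be drawn from the posterior law of $X$, independently of $X$ given $Y$. Then $(X',Y)$ has the same law as $(X,Y)$. For an interval $J\subseteq[1,T]$, let $\sD_J$ be the event that $X_s\ne X'_s$ for all $s\in J$. Write $h=(h_1,\dots,h_K)^\top$, let $\one$ be the vector of ones, and let $|M|$ be the sum of the entries of a nonnegative vector or matrix $M$.

Let $\sL$ be the set of symmetric $K\times K$ matrices with nonnegative entries whose quadratic form is nonpositive on some subspace of codimension at most one. We use three properties.
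\begin{itemize}
\item For nonnegative vectors $\alpha,\alpha'$, the matrix $\alpha\alpha'^\top+\alpha'\alpha^\top$ is in $\sL$, since its form vanishes on $\alpha^\perp$.
\item If $M\in\sL$ and $B$ is a nonnegative $K\times K$ matrix, then $B^\top MB\in\sL$, since taking a preimage cannot increase codimension.
\item If $M\in\sL$, then the matrix $M^\circ$ obtained by setting its diagonal to zero is in $\sL$, since this can only decrease the form.
\end{itemize}

\begin{lemma}\label{lem:step}
Let $M\in\sL$. For every vector $f$ of probability densities on a common space, $\int\sqrt{f^\top Mf}\le\sqrt{|M|}$. If $M$ has zero diagonal, then
\[
\int\sqrt{h^\top Mh}\le\rho\sqrt{|M|}.
\]
\end{lemma}

\begin{proof}
We may assume that $|M|=1$, so that $r=M\one$ is a probability vector. For $z\in\R^K$, the vector $z_\perp=z-(r^\top z)\one$ satisfies $\one^\top Mz_\perp=0$. The form cannot be positive definite on a plane, so
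\[
0\ge z_\perp^\top Mz_\perp=z^\top Mz-(r^\top z)^2.
\]
Thus $\Sigma=rr^\top-M$ is positive semidefinite. In particular $\sqrt{f^\top Mf}\le r^\top f$, which proves the first claim.

Now let $M$ have zero diagonal, and let $\zeta\sim\mathcal N(0,\Sigma)$. Since $\Sigma\one=0$, the coordinates of $\zeta$ sum to zero almost surely. The variance of $\zeta_k$ is $r_k^2$. By \eqref{eq:kappa},
\[
\int\sqrt{h^\top\Sigma h}
=\sqrt{\frac\pi2}\;\E\int|\zeta^\top h|
\ge\kappa\sqrt{\frac\pi2}\sum_k\E|\zeta_k|=\kappa.
\]
The planar vector $(\sqrt{h^\top Mh},\sqrt{h^\top\Sigma h})$ has Euclidean norm $r^\top h$, so its integral has norm at most one. The second coordinate of that integral is at least $\kappa$, and hence the first is at most $\rho$.
\end{proof}

\begin{lemma}\label{lem:runs}
For every interval $J$, $\P(\sD_J)\le\rho^{|J|}$. If $\kappa>0$, then for every $n\ge1$,
\[
\frac1T\sum_{J:\,|J|=n}\P(\sD_J)\le\rho^n\,\frac{16K\sigma+4/T}{\kappa^2}.
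\]
\end{lemma}

\begin{proof}
Let $p(x,y)$ be the joint density of $(X,Y)$ and $p(y)$ the density of $Y$. For a set $\sE$ of pairs of paths, put $W_\sE(y)=\sum_{(x,x')\in\sE}p(x,y)p(x',y)$. Since $W_\sE\le p^2$,
\begin{equation}\label{eq:sqrt}
\P(\sE)=\int_{p>0}\frac{W_\sE}{p}\le\int\sqrt{W_\sE}.
\end{equation}

Fix $J=[u,v]$ and $M\in\sL$. With $P_s=\diag h(y_s)$, define
\[
M_u=P_uM^\circ P_u,\qquad M_s=P_s(\Gamma^\top M_{s-1}\Gamma)^\circ P_s\quad(u<s\le v).
\]
These matrices lie in $\sL$. The recursion sums the weights of pairs of paths that differ throughout $J$, starting from the weights $M$. Since $\Gamma\one=\one$, we have $|\Gamma^\top M_{s-1}\Gamma|=|M_{s-1}|$. Applying Lemma~\ref{lem:step} to $y_v,\dots,y_u$ in turn gives
\begin{equation}\label{eq:prop}
\int\sqrt{|M_v|}\,dy_J\le\rho^{|J|}\sqrt{|M|}.
\end{equation}

Let $\alpha_j=p(y_{1:u-1},X_u=j)$ and $\beta_j=p(y_{v+1:T}\mid X_v=j)$, with $\alpha=\pi$ if $u=1$ and $\beta=\one$ if $v=T$. For $M=\alpha\alpha^\top$ we have $W_{\sD_J}=\beta^\top M_v\beta$. In \eqref{eq:sqrt}, integrate the observations after $J$ by the first part of Lemma~\ref{lem:step}, those in $J$ by \eqref{eq:prop}, and the rest by $\int|\alpha|=1$. This proves the first claim.

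For the second, let $w=\lceil2/\kappa^2\rceil\le3/\kappa^2$, so that $\rho^w\le e^{-1}$. Let $\sE_J$ be the event that $\sD_J$ occurs and that the paths agree at some time in $[u-w,u-1]$ and at some time in $[v+1,v+w]$. On $\sE_J$, at least one path changes state within $[u-w,u]$, and at least one changes state within $[v,v+w]$. Define $\alpha'$ and $\beta'$ like $\alpha$ and $\beta$, but restricted to paths that make these respective changes. Then
\[
\int|\alpha'|\le w\sigma,\qquad\int|\beta|=K,\qquad\int|\beta'|\le Kw\sigma.
\]
Starting the recursion at $M=\alpha\alpha'^\top+\alpha'\alpha^\top$, we have
$W_{\sE_J}\le2\beta^\top M_v\beta'\le2|M_v||\beta||\beta'|$. By \eqref{eq:sqrt}, \eqref{eq:prop} and the Cauchy--Schwarz inequality,
\[
\P(\sE_J)\le2\rho^{|J|}\int\sqrt{|\alpha||\alpha'|}\int\sqrt{|\beta||\beta'|}\le2Kw\sigma\rho^{|J|}.
\]

If $\sD_J$ occurs, then so does $\sD_{[1,v]}$, or $\sD_{[u,T]}$, or $\sE_{[u-iw,v+jw]}$ for some $i,j\ge0$. Therefore, for $|J|=n$,
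\[
\P(\sD_J)\le\rho^v+\rho^{T-u+1}+\frac{2Kw\sigma\rho^n}{(1-\rho^w)^2}
\le\rho^v+\rho^{T-u+1}+\frac{16K\sigma\rho^n}{\kappa^2}.
\]
Summed over $J$, the first two terms contribute at most $2\rho^n/(1-\rho)\le4\rho^n/\kappa^2$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the lower bound.} Take an error event of positive overlap with $t\in I$ and $x_t=k$. Since $x$ and $x'$ agree on $\bar I\setminus I$, the observations outside $I$ have the same conditional law given $X_{\bar I}=x$ and given $X_{\bar I}=x'$. In both cases they are independent of $Y_I$. Hence
\begin{align}
&\P(X_{\bar I}=x,\ \hat X_t\ne k)+\P(X_{\bar I}=x',\ \hat X_t=k)\notag\\
&\qquad\ge\int\min\{p(y,X_{\bar I}=x),\,p(y,X_{\bar I}=x')\}\,dy=\Omega(x,x').\label{eq:lower}
\end{align}
The left side is at most $\lk_t$, so $\lk\ge\Lk$.

\emph{Step 2: reduction to disagreements of length at most $m$.} Let $q=\P(X_t=k\mid Y)$. If $\hat X_t=k$ then $q\ge1/K$, and otherwise $q\le1/2$. It follows that
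\begin{equation}\label{eq:replica}
\lk_t\le K\,\E[q(1-q)]=K\,\P(X_t=k\ne X'_t).
\end{equation}
On the last event, let $[a,b]$ be the maximal interval containing $t$ on which the paths differ. Fix $m\ge1$. If $b-a+1>m$, the paths differ on an interval of length $\lceil m/2\rceil$ that begins or ends at $t$. By Lemma~\ref{lem:runs}, this has probability at most $2\rho^{m/2}$.

For a general chain we also discard the case $b=T$. Its probability is at most $\rho^{T-t+1}$, whose average over $t$ is at most $2/(\kappa^2T)$. For the stationary bound we discard only $[a,b]=[1,T]$, which has probability at most $\rho^T$.

\emph{Step 3: loop erasure.} In the remaining cases, put $Z_s=(X_s,X'_s,1_{\{s\ge t\}})$ for $s\in[a,b]$. This triple has $N$ possible values. Define
\[
s_1=a,\qquad s_{i+1}=1+\max\{s\in[a,b]:Z_s=Z_{s_i}\},
\]
stopping when $s_{L+1}=b+1$. The values $Z_{s_1},\dots,Z_{s_L}$ are distinct, so $L\le N$. Also $Z_{s_{i+1}-1}=Z_{s_i}$. Consequently $t=s_j$, where $j$ is the first index for which the last coordinate of $Z_{s_j}$ equals one.

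Put $\xi_0=\xi'_0=X_{a-1}$, and $\xi_i=X_{s_i}$, $\xi'_i=X'_{s_i}$ for $1\le i\le L+1$. The index $0$ is omitted if $a=1$, and the index $L+1$ if $b=T$. Then $X$ belongs to
\[
\sA=\{x:\ x_{s_i-1}=\xi_{i-1}\text{ and }x_{s_i}=\xi_i\text{ for }1\le i\le L+1\},
\]
where conditions at times outside $[1,T]$ are dropped. Likewise $X'$ belongs to the set $\sA'$ defined from $\xi'$.

Call the following data the \emph{shape}: the number $L$, the offsets $s_2-a,\dots,s_{L+1}-a$, the values $Z_{s_1},\dots,Z_{s_L}$, and the states $\xi_0,\xi_{L+1}$. An omitted state is recorded as $1$. The offsets form an $L$-element subset of $[1,m]$, so the number of shapes is at most
\begin{equation}\label{eq:count}
K^2\sum_{L=1}^N\binom mL\frac{N!}{(N-L)!}\le K^2\sum_{L=1}^N\binom NLm^L\le K^2(m+1)^N.
\end{equation}
A shape and a starting time $a$ determine $t$, $\sA$ and $\sA'$. The sum over $t$ of the probabilities of the remaining cases is therefore at most the sum of $\P(X\in\sA,X'\in\sA')$ over admissible shapes and starting times.

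\emph{Step 4: the probability of one placement.} Fix a shape and $a$, so that $\sA$ and $\sA'$ are deterministic. Let $V=(Y_{s_1},\dots,Y_{s_L})$. For every measurable $B$,
\[
\P(X\in\sA,\ X'\in\sA')\le\P(X\in\sA,\ V\in B)+\P(X'\in\sA',\ V\notin B).
\]
Both $(X,Y)$ and $(X',Y)$ have the law of the HMM. Minimizing over $B$ gives
\begin{equation}\label{eq:pair}
\P(X\in\sA,X'\in\sA')\le\int\min\Big\{\P(X\in\sA)\prod_{i=1}^Lh_{\xi_i}(y_i),\
\P(X\in\sA')\prod_{i=1}^Lh_{\xi'_i}(y_i)\Big\}.
\end{equation}

Suppose first that $b<T$. By the Markov property,
\[
\P(X\in\sA)=\nu_{a-1,\xi_0}\prod_{i=1}^{L+1}\gamma_{\xi_{i-1}\xi_i}\;\prod_{i=1}^L[\Gamma^{s_{i+1}-1-s_i}]_{\xi_i\xi_i},
\]
where $\nu_{a-1,\xi_0}\gamma_{\xi_0\xi_1}$ is replaced by $\pi_{\xi_1}$ if $a=1$. The last product is at most one. Dropping it leaves the probability that the chain follows $\xi$ at consecutive times, with $\xi_1$ at time $a$. The same holds for $\sA'$. Thus \eqref{eq:pair} is at most the overlap of $(\xi,\xi')$ as an error event on $[a,a+L-1]$. Since $\xi_j=k$, this overlap is at most $\Lk_{a+j-1}$. Summing over $a$, each shape contributes at most $T\Lk$.

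It remains to treat a stationary chain with $b=T$ and $a\ge2$. Now the shape determines $a$, and $\P(X\in\sA)\le\pi_{\xi_0}\prod_{i=1}^L\gamma_{\xi_{i-1}\xi_i}$, and similarly for $\sA'$. So \eqref{eq:pair} is at most the overlap of $(\xi,\xi')$ on $[T-L+1,T]$, which is at most $\Lk_{T-L+j}\le T\Lk$.

\emph{Step 5: conclusion.} Combining these bounds with \eqref{eq:replica} and \eqref{eq:count}, we have for every $m\ge1$
\[
\lk\le2K^3(m+1)^N\Lk+2K\rho^{m/2}+Kr_T.
\]
If $\Lk>0$ and $\rho>0$, take $m=\lceil2\log\Lk/\log\rho\rceil$. Then $\rho^{m/2}\le\Lk$, and \eqref{eq:main} follows from $2K\le K^3$. If $\Lk=0$, let $m\to\infty$. If $\rho=0$, take $m=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Note that $L=2r(r+1)$ is the least common multiple of $2r$ and $2r+2$. The states are a hub $o$ and two cycles $A_1,\dots,A_{2r}$ and $B_1,\dots,B_{2r+2}$. Take three disjoint unit cubes in $\R^d$. The hub emits in the first cube, states of odd index in the second, and states of even index in the third. Choose linearly independent densities with values in $[1/2,2]$ on their cubes.

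For $n\ge2$, put $\varepsilon=4^{-Ln-1}$. From the hub the chain moves to $B_1$ with probability $\varepsilon$, and otherwise to $A_1$. Every other state is left with probability $1/n$ at each step. The chain then moves to the next state of its cycle, except that from the last state it moves to the first state or to the hub with equal probabilities. Let $\pi$ be the stationary law and $k=B_1$. Constants below do not depend on $n$.

Consider an error event of positive overlap with $I\subseteq[2,T-1]$. Its paths use the same cube at each time. Only the hub has two successors with the same cube, so the paths separate at the hub and enter different cycles. They then change state simultaneously and return to the hub together. The number of sojourns is thus a positive multiple of $L$, and the overlap is at most $\pi_o\varepsilon n^{-L}$. The event with $L\le N$ sojourns of length one attains this order. By \eqref{eq:star}, for $T=T_n$ large enough,
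\[
\rho^T\le\Lk\asymp\pi_o\varepsilon n^{-L},\qquad\log(1/\Lk)\asymp n.
\]

Next, consider the hub-to-hub excursions $x$ through the $B$ cycle that have exactly $L$ sojourns, each of length between $n/2$ and $n$. Let $x'$ be the excursion through the $A$ cycle with the same jump times. The two make $r$ and $r+1$ laps respectively, so the ratio of their weighted densities is at most
\[
\frac{2\varepsilon}{1-\varepsilon}\,4^{Ln}\le1.
\]
Hence $\Omega(x,x')=\P(X_{\bar I}=x)$.

Fix $t$ at distance more than $Ln+1$ from both ends of the sample, and keep the excursions whose first sojourn contains $t$. Only one excursion can cover $t$, so we may sum \eqref{eq:lower} over them. At least $\lfloor n/2\rfloor$ starting times qualify, and each sojourn has an allowed length with probability bounded away from zero. Therefore $\lk_t\ge cn\pi_o\varepsilon$. For $T_n$ large this gives $\lk\ge c'n^{L+1}\Lk$, as claimed.

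Finally, if only events shorter than $L$ were allowed, then $\Lk\le2N/T$. For fixed $n$, the right side of \eqref{eq:main} would tend to zero as $T\to\infty$, while $\lk$ would not.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
Revealing states cannot increase the Bayes error, which gives the lower bound. Fix $t$, let $\partial=\{t-m,t+m\}\cap[1,T]$, and let $\phi(Y,X_\partial)$ be a rule that attains $\ell_t^{[m]}$. Let $\sM$ be the event that, for each $s\in\partial$, the two paths agree at some time between $s$ and $t$ inclusive.

For a pair $(x,x')\in\sM$ with $x_t\ne x'_t$, exchange the paths on their maximal interval of disagreement around $t$. Leave the other pairs unchanged. This map is an involution of $\sM$ and preserves $p(x,y)p(x',y)$. It exchanges $x_t$ with $x'_t$, and it fixes $x'_\partial$ because the interval avoids $\partial$. Hence
\[
\P(\phi(Y,X'_\partial)\ne X_t,\ \sM)=\P(\phi(Y,X'_\partial)\ne X'_t,\ \sM)\le\ell_t^{[m]}.
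\]
Given $Y$, the guess $\phi(Y,X'_\partial)$ is independent of $X$, so it cannot outperform local decoding. Thus
\[
\P(\hat X_t\ne X_t)\le\ell_t^{[m]}+\P(\sD_{[t-m,t]})+\P(\sD_{[t,t+m]}),
\]
where intervals not contained in $[1,T]$ are omitted. Average over $t$ and apply both parts of Lemma~\ref{lem:runs}.

For the last claim, partition $\R^d$ into sets $S_k$ on which $h_k$ is the largest density. Then $\sum_jH_j(S_j^c)=\Delta$. If $\sum_j|z_j|=1$, the triangle inequality on each $S_k$ gives
\[
\int\Big|\sum_jz_jh_j\Big|\ge\sum_j|z_j|\big(1-2H_j(S_j^c)\big)\ge1-2\Delta.
\]
So $\rho^2\le2(1-\kappa)\le4\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comp}]
Stationarity gives $A\delta\pi_j\ge(1-\gamma_{jj})\pi_j\ge\delta(1-\pi_j)$, so $\pi_j\ge1/(A+1)$. Since $\Delta\le\sum_{j<k}\int\min(h_j,h_k)$, some pair $j\ne k$ has $\int\min(h_j,h_k)\ge\Delta/K^2$. For $1<t<T$, the term $(i,l)=(j,k)$ of \eqref{eq:oracle} yields
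\[
\ell_t^{[1]}\ge\pi_j\gamma_{jk}\int\min(\gamma_{jj}h_j,\gamma_{kk}h_k)\ge\frac{\delta\Delta}{A(A+1)K^2}.
\]
By the Markov property, $\ell_t^{[1]}$ is also the Bayes error when all states other than $X_t$ are revealed. Hence $\ell^{[m]}\ge\ell^{[1]}\ge c\delta\Delta$. On the other hand, Theorem~\ref{thm:window} gives $\ell_{01}-\ell^{[m]}\le C'\delta(4\Delta)^{(m+1)/2}$, with $C'$ depending only on $A$ and $K$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cop}]
The margins are common to all states, so we may take them to be uniform in family (F) and standard normal in family (G). Constants may change from line to line, but do not depend on $n$, $T$ or $u$.

\emph{Step 1: where the densities concentrate.} We find exponents $e_k$ and sets $B_k(u)$, increasing in $u\ge1$, such that
\begin{enumerate}
\item[(a)] $h_k\le Cn^{e_k}$ everywhere, and $h_k\ge cn^{e_k}$ on $B_k(1)$;
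\item[(b)] $H_k(B_k(u)^c)\le Ce^{-cu}$;
\item[(c)] $cn^{-e_j-D_{jk}}\le\vol(B_j(u)\cap B_k(u))\le Cu^dn^{-e_j-D_{jk}}$.
\end{enumerate}

The Frank density is symmetric in its arguments and satisfies $c_{-\theta}(y_1,y_2)=c_\theta(y_1,1-y_2)$. For $\theta>0$ and $y_1\le y_2$,
\begin{equation}\label{eq:frank}
c_\theta(y_1,y_2)=\frac{\theta(1-e^{-\theta})e^{-\theta(y_2-y_1)}}
{\big[1-e^{-\theta y_2}+e^{-\theta(y_2-y_1)}(1-e^{-\theta(1-y_2)})\big]^2}.
\end{equation}
The bracket lies between $1-e^{-\theta}$ and $2(1-e^{-\theta})$. Take $e_k=a_k$ and
\[
B_k(u)=\{y\in[0,1]^2:|y_1-y_2|\le un^{-a_k}\},
\]
with $1-y_2$ in place of $y_2$ if $b_k<0$. Then \eqref{eq:frank} gives (a) and (b). Two such strips are nested if $b_jb_k>0$ and otherwise cross at right angles in the centre of the square, which gives (c).

In family (G), take $e_k=d-\dim V_k$ and
\[
B_k(u)=\{y:\|y\|\le u,\ \dist(y,V_k)\le u/n\}.
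\]
The covariance has eigenvalues of order one on $V_k$ and equal to $n^{-2}$ on $V_k^\perp$, which gives (a) and (b). The functions $\max\{\dist(y,V_j),\dist(y,V_k)\}$ and $\dist(y,V_j\cap V_k)$ are both norms on $\R^d/(V_j\cap V_k)$. They are therefore comparable, which gives (c).

In both families it follows that
\begin{equation}\label{eq:tube}
H_j(B_k(u))\le Cu^dn^{-D_{jk}}+Ce^{-cu}.
\end{equation}

\emph{Step 2: the overlaps.} Fix a pair $(x,x')$ from the definition of $E_k$. If either value of $G$ is infinite, the overlap is zero, so assume that both are finite. Restricting the integral to $\prod_i(B_{x_i}(1)\cap B_{x'_i}(1))$ and using (a) and (c) gives
\[
\Omega(x,x')\ge c\,n^{-\max\{G(x,x'),G(x',x)\}}.
\]
For an upper bound, use the first term of the minimum on $\prod_iB_{x'_i}(u)$ and the second on its complement. With $u$ a large multiple of $\log n$, (b) and \eqref{eq:tube} give $\Omega(x,x')\le C(\log n)^{dN}n^{-G(x,x')}$. The same holds with $x$ and $x'$ exchanged. By \eqref{eq:star} and the assumption on $T$,
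\[
c\,n^{-E_k}\le\Lk\le C(\log n)^{dN}n^{-E_k}.
\]
The result will follow from Theorem~\ref{thm:main} once we show that $\liminf_n\kappa>0$.

\emph{Step 3: separation.} Suppose otherwise. By compactness, there is a fixed $z\ne0$ such that $\int|\sum_jz_jh_j|\to0$ along a subsequence.

In family (G), characteristic functions give $\sum_jz_j\exp(-\omega^\top R_j\omega/2)=0$ for all $\omega$. Restrict this identity to a line on which the $K$ quadratic forms are distinct. Exponentials with distinct rates are linearly independent, so $z=0$, a contradiction.

In family (F), fix a state $i$ with $a_i>0$ and $b_i>0$, and consider the law of $S=n^{a_i}(y_2-y_1)$ under $H_j$. There are three cases.
\begin{itemize}
\item If $b_j>0$ and $a_j=a_i$, then \eqref{eq:frank} and Scheff\'e's lemma show that it converges to the law with density $b_je^{-b_j|s|}/(1+e^{-b_j|s|})^2$.
\item If $b_j>0$ and $a_j>a_i$, it converges to the point mass at zero, by (b).
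\item Otherwise $D_{ji}>0$, and by \eqref{eq:tube} with $u=\log n$ its mass on every compact set tends to zero.
\end{itemize}
Test against continuous functions of $S$ with compact support in $\R\setminus\{0\}$. The combination of the limiting densities in the first case, with coefficients $z_j$, must vanish. Their exponential tail rates are distinct, so $z_i=0$. By reflection the same holds when $a_i>0$ and $b_i<0$.

Only states with $a_j=0$ remain. Their densities are fixed and continuous on the closed square, and $c_{b_j}(0,y_2)$ is a positive multiple of $e^{-b_jy_2}$. They are therefore linearly independent, and again $z=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Here $\Delta=2\Phi(-\|\mu\|)$ and $\kappa=1-\Delta$. If $\|\mu\|\le1$, then $\kappa\ge c\|\mu\|$, and Theorem~\ref{thm:window} with $m=0$ gives the claim.

If $\|\mu\|\ge1$, Corollary~\ref{cor:comp} applies with $A=2$, so it suffices to show that $\ell^{[1]}\le3\delta\Delta$. For every $i,l$, the weights $\gamma_{i1}\gamma_{1l}$ and $\gamma_{i2}\gamma_{2l}$ have geometric mean $\delta(1-\delta)$. Each integral in \eqref{eq:oracle} with $m=1$ therefore equals, for some $u\in\R$,
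\[
\delta(1-\delta)\int\min(e^uh_1,e^{-u}h_2)
=\delta(1-\delta)\int\sqrt{h_1h_2}\;e^{-|u+\mu^\top y|}\,dy.
\]
The function $\sqrt{h_1h_2}$ is a multiple of the standard normal density. As a function of $u$, the last integral is thus a convolution of two symmetric unimodal functions. It is largest at $u=0$, where it equals $\Delta$. Hence $\ell_t^{[1]}\le2\delta\Delta$ for $1<t<T$. At the two ends, decoding from $Y_t$ alone gives $\ell_t^{[1]}\le\Delta/2$. These ends contribute at most $\Delta/T\le\delta\Delta$ to the average.
\end{proof}

\end{document}
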